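\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[boxruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Connecting Pure Pan-Privacy and Quantum Query Algorithms}
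\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{pan-private} algorithm reads a stream of records and stays differentially private against an intruder who sees one internal state and the output. We ask which testing problems such algorithms can solve from i.i.d.\ data when the number of samples may not grow with the (finite) data universe. For pure privacy, these are exactly the problems that quantum algorithms solve with a bounded number of \emph{coherent statistical queries}. Such a query applies $e^{i\E[H(x)]}$ for a bounded Hermitian-valued function $H$ of a record. For $\eps\le1$, a classical $\eps$-pan-private tester simulates $T$ queries with $O(T^2/\eps)$ samples. Conversely, $O(n^3e^{2\eps n})$ queries simulate $n$ samples. Neither the square nor an exponential loss can be avoided.

The connection yields two separations. First, when each record is a $d\times d$ symmetric matrix with spectrum in $[1/2,3/2]$, one entry of the inverse of the mean can be estimated to constant error from $O(1/\eps)$ samples under pure pan-privacy. For every $\eta>0$ and small enough constant error, robust shuffle protocols with honest fraction $\gamma<1/2$ and $\delta\le\eps^3/d^2$ need $\Omega(d^{1/2-\eta}/\eps)$ users, however many rounds and messages they use. Second, we give a family of testing problems that takes $O(\log(1/\delta)/\eps^2)$ samples under approximate pan-privacy and unboundedly many under pure pan-privacy.
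\end{abstract}

\section{Introduction}
Differential privacy~\cite{DMNS06} limits what an observer learns about any one record, and its models differ in what the observer sees. In the central model it sees only the output. In the local model~\cite{KLNRS11} it sees every user's messages. In the shuffle model~\cite{CSUZZ19} it sees those messages in random order, and a \emph{robust} shuffle protocol remains private when only a $\gamma$ fraction of users are honest. In the pan-private model~\cite{DNPRY10,AJM20}, an algorithm reads the records one at a time, and the observer sees its memory at one moment together with its output.

Balcer, Cheu, Joseph, and Mao~\cite{BCJM21} found that the last two models behave alike on distinct elements, uniformity testing, and histograms. They asked when pan-private algorithms can be turned into robust shuffle protocols, and whether the models can be separated. Both questions lead to a more basic one: what can be computed with a private state? The familiar pan-private algorithms store noisy counters or noisy bits, which a shuffler can imitate.

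A private state can do much more. Fix a unit vector $v$. Store a standard Gaussian vector $\omega$ and a noisy copy $b$ of $\sign\ip v\omega$. Let each record specify an orthogonal matrix $U_t$, and overwrite $\omega$ with $U_t\omega$. Whatever the records are, $\omega$ remains a standard Gaussian, so an intruder finds only noise and one noisy bit. Yet $b$ is now correlated with $\omega$ in the direction $U_t\cdots U_1v$. The state thus carries a vector of arbitrary dimension that evolves linearly and can be read only through a weak measurement. A quantum state has the same features, and this paper makes the resemblance precise.

\subsection{Our Contributions}
Throughout, privacy holds for all inputs, accuracy is for i.i.d.\ inputs, and running time and memory are unrestricted. Figure~\ref{fig:results} collects the separations.

\begin{enumerate}
\item We characterize the testing problems over finite universes whose pure pan-private sample complexity is bounded independently of the universe (Theorem~\ref{thm:main}). For $\eps\le1$, a quantum tester making $T$ coherent statistical queries yields a classical $\eps$-pan-private tester with $O(T^2/\eps)$ samples. An $\eps$-pan-private tester with $n$ samples yields a quantum tester with $O(n^3e^{2\eps n})$ queries. The quadratic loss in one direction and an exponential loss in the other are necessary.
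\item We separate pure pan-privacy from robust shuffle privacy with \emph{unlimited interaction}. Estimating one entry of the inverse of a mean of well-conditioned matrices to constant error takes $O(1/\eps)$ pan-private samples (Theorem~\ref{thm:inv-upper}). For every $\eta>0$, a small enough constant error requires $\Omega(d^{1/2-\eta}/\eps)$ users in any protocol with $\gamma<1/2$ and $\delta\le\eps^3/d^2$ (Theorem~\ref{thm:inv-lower}). In this range, no conversion of the kind asked about in~\cite{BCJM21} can apply to all algorithms with an overhead independent of the universe. The lower bound also covers fully interactive local protocols.
\item We separate pure from approximate pan-privacy for testing. A problem with size parameter $K$ takes $O(\log(1/\delta)/\eps^2)$ samples when $\delta>0$, and $\Theta(\log(K)/\eps)$ samples when $\delta=0$ and $K^{-1/10}\le\eps\le1$ (Theorems~\ref{thm:look-upper} and~\ref{thm:look-lower}). The central model has no such gap, since there every tester can be made purely private at a cost of a factor $O(1/\eps)$~\cite{CDK17}. The example also shows that our characterization is false for approximate privacy.
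\end{enumerate}

\begin{figure}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Privacy Type & Matrix Inversion & Hidden Lookup\\ \hline\hline
Central, pure & $O(1/\eps)$ & $O(1/\eps)$\\ \hline
Pan, approximate & $O(1/\eps)$ & $O(\log(1/\delta)/\eps^2)$\\ \hline
Pan, pure & $O(1/\eps)$ & $\Theta(\log(K)/\eps)$\\ \hline
Robust shuffle, any number of rounds & $\Omega(d^{1/2-\eta}/\eps)$ & not studied\\ \hline
\end{tabular}
\caption{Sample complexities for $\eps\le1$. The first column takes $\gamma<1/2$, $\delta\le\eps^3/d^2$, and a constant error depending on $\eta$ and $\gamma$. The lower bound in the second takes $\eps\ge K^{-1/10}$.}
\label{fig:results}
\end{figure}

\subsection{Related Work}
Dwork, Naor, Pitassi, Rothblum, and Yekhanin~\cite{DNPRY10} defined pan-privacy, and we use the record-level version of Amin, Joseph, and Mao~\cite{AJM20}. Cheu and Ullman~\cite{CU21} separated both pan-privacy and one-round robust shuffle privacy exponentially from the central model. The histograms of Balcer and Cheu~\cite{BC20}, made pan-private in~\cite{BCJM21}, give unbounded separations from local privacy, but they need $\delta>0$.

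Beimel, Haitner, Nissim, and Stemmer~\cite{BHNS20} showed that one-round robust protocols can fail for lack of adaptivity on a problem that two rounds solve. They also showed that two rounds simulate any finite central algorithm against a semi-honest minority, which explains our restriction to $\gamma<1/2$. Without robustness, Bitansky, Erabelli, Garg, and Ishai~\cite{BEGI25} simulate the central model in one round.

Aaronson and Rothblum~\cite{AR19} related differential privacy to gentle measurement, and Arunachalam, Grilo, and Yuen~\cite{AGY20} studied statistical queries to quantum examples. In contrast, our data and private algorithms are classical. Our operator products are the completely bounded forms that Arunachalam, Bri\"et, and Palazuelos~\cite{ABP19} used to characterize quantum query complexity. Replacing a Hamiltonian by many small random steps is the method of Campbell~\cite{Cam19}. Zhao et al.~\cite{Z26} use such steps to run query algorithms on a quantum computer fed by classical samples, also at quadratic cost. The initial state of our simulator resembles the hemisphere randomizer of Duchi, Jordan, and Wainwright~\cite{DJW13} and the one-clean-qubit state of Knill and Laflamme~\cite{KL98}.

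Matrix inversion is the problem of Harrow, Hassidim, and Lloyd~\cite{HHL09}. Our lower bound for it passes through two-party privacy and information cost, following McGregor et al.~\cite{MMPRTV10}. It bounds information with a score argument in the style of~\cite{BUV14,CWZ23} and a log-Sobolev inequality as in~\cite{ALPC19}. The hard instance lengthens the communication problem of Raz~\cite{Raz99}. Its analysis follows the harmonic method of Klartag and Regev~\cite{KR11} and Arunachalam, Girish, and Lifshitz~\cite{AGL23}, and borrows the idea of coupling Haar and Gaussian matrices from Ellis, Kindler, Lifshitz, and Minzer~\cite{EKLM24}.

\subsection{Organization}
Section~\ref{sec:prelims} defines the models. Section~\ref{sec:equiv} proves the characterization, Section~\ref{sec:inv} treats matrix inversion, and Section~\ref{sec:look} treats hidden lookup. Section~\ref{sec:conc} lists open questions. Three technical lemmas are proved in the appendix.

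\section{Preliminaries}\label{sec:prelims}
We write $[k]=\{1,\dots,k\}$. The norm $\|\cdot\|$ is Euclidean for vectors and gradients and is the operator norm for matrices. A \emph{contraction} has norm at most $1$. For a matrix-valued function $M$ on the data universe $\cX$ and a distribution $\bD$, we put $M(\bD)=\E_{x\sim\bD}[M(x)]$. A \emph{testing problem} is a pair of disjoint sets of distributions on $\cX$. A tester must identify the set containing $\bD$ with probability at least $2/3$.

\subsection{Differential Privacy and Pan-privacy}
\begin{definition}[Differential Privacy~\cite{DMNS06}]
A randomized function $Y$ of $\vec x\in\cX^n$ is \emph{$(\eps,\delta)$-private} if $\PP[Y(\vec x)\in E]\le e^\eps\,\PP[Y(\vec x\,')\in E]+\delta$ for all events $E$ and all $\vec x,\vec x\,'$ differing in one record. Privacy is \emph{pure} if $\delta=0$, in which case we drop $\delta$, and \emph{approximate} otherwise.
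\end{definition}

Post-processing preserves privacy. An \emph{online algorithm} draws an initial state $S_0$ independently of the data and computes $S_t$ from $t$, $S_{t-1}$, $x_t$, and fresh coins. It computes its output from $S_n$ and fresh coins.

\begin{definition}[Pan-privacy~\cite{DNPRY10,AJM20}]
An online algorithm is \emph{$(\eps,\delta)$-pan-private} if, for each $t$, the pair consisting of $S_t$ and the output is $(\eps,\delta)$-private.
\end{definition}

We use a sufficient condition that is implicit in the proofs of~\cite{BCJM21}. Call an online algorithm \emph{$(\eps,\delta)$-guarded} if, for every $t\ge0$,
\begin{enumerate}[label=(\alph*),nosep]
\item $S_t$ is $(\eps,\delta)$-private, and
\item for each fixed value of $S_t$, the output is an $(\eps,\delta)$-private function of $x_{t+1},\dots,x_n$.
\end{enumerate}

\begin{fact}\label{fact:guard}
A guarded algorithm is pan-private with the same parameters. So is an algorithm that runs independent guarded algorithms on consecutive segments of the stream, stores their outputs, and publishes a function of them.
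\end{fact}
\begin{proof}
Let record $j$ change. If $j\le t$, the intruder's view is a post-processing of $S_t$, and (a) applies. If $j>t$, the law of $S_t$ is unchanged, and (b) applies. With several runs, record $j$ affects only its own run, and afterwards only that run's output is kept. Hence (a) and (b) are inherited.
\end{proof}

\subsection{Shuffle Privacy}
We use the interactive model of~\cite{BHNS20}. Each of $n$ users holds one record. In every round, each user sends a finite multiset of messages from a countable alphabet. It may depend on the user's identity, record, and private coins, on public coins, and on earlier rounds. The shuffler publishes the union of the multisets. After any finite number of rounds, the output is computed from the public information.

\begin{definition}[Robust Shuffle Privacy~\cite{BCJM21,BHNS20}]
A protocol is \emph{$(\eps,\delta,\gamma)$-robustly shuffle private} if the following holds for each value of the public coins and each set of at least $\gamma n$ users. The published messages, together with the records and coins of all other users, are $(\eps,\delta)$-private with respect to the records in the set.
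\end{definition}

The other users follow the protocol here, which only strengthens a lower bound. The one-round robust protocols of~\cite{BCJM21} and fully interactive local protocols are special cases.

\subsection{Quantum Queries}
\begin{definition}[Coherent Statistical Query]
A \emph{query} is a function $H$ from $\cX$ to Hermitian contractions. On input distribution $\bD$ it applies the unitary $e^{iH(\bD)}$. A \emph{$T$-query quantum algorithm} starts in a fixed state of any finite dimension, alternates fixed unitaries with $T$ queries, and then measures.
\end{definition}

A diagonal $H$ asks ordinary statistical queries in superposition. For instance, on $\cX=\{\pm1\}^d$ the query $H(x)=\diag(x)$ is the phase oracle for the mean vector. Non-diagonal queries are allowed too. Inverses and controlled versions of queries are again queries. Our proofs use the following algebraic substitute.

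\begin{definition}[Operator Product]
An \emph{operator product of length $T$} is a function
\[p(\bD)=\ip{u}{M_T(\bD)\cdots M_1(\bD)\,v},\]
where $u,v\in\R^N$ have norm at most $1$, each $M_t(x)$ is a real $N\times N$ contraction, and $N$ is arbitrary.
\end{definition}

By rescaling $M_1$, we may take $u$ and $v$ to be unit vectors. The next lemma uses standard techniques and is proved in Appendix~\ref{app:quantum}.

\begin{lemma}\label{lem:quantum}
Let $\alpha\in(0,1]$.
\begin{enumerate}[label=\Roman*.,nosep]
\item For every $T$-query quantum algorithm, some operator product of length $O(T^2/\alpha)$ is within $\alpha$ of its acceptance probability on every $\bD$.
\item Every operator product of length $n$ can be estimated to within $\alpha$, with probability $2/3$, using $O(n^3/\alpha^4)$ queries.
\end{enumerate}
\end{lemma}

\section{Pan-privacy and Quantum Queries}\label{sec:equiv}
\subsection{From Operator Products to Pan-private Algorithms}
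The example in the introduction is private because the large part of its state has a law that does not depend on the data. We first isolate this property.

\begin{definition}[Sign Program]
A \emph{sign program} of length $T$ consists of distributions $\nu_0,\dots,\nu_T$ and $T$ randomized steps. Step $c$ maps a register $\omega_{c-1}$ and a record $x$ to a register $\omega_c$ and a sign $\sigma_c\in\{\pm1\}$. For every fixed $x$, we require that $\omega_{c-1}\sim\nu_{c-1}$ imply $\omega_c\sim\nu_c$. The \emph{value} of the program is $\val(\bD)=\E[\sigma_1\cdots\sigma_T]$, where $\omega_0\sim\nu_0$ and the steps receive independent records from $\bD$.
\end{definition}

Algorithm~\ref{alg:sign} keeps a noisy running product of the signs. To achieve a small $\eps$, it lets each record take a step with only a small probability. The step counter starts at a random value, so that it does not reveal which records were used.

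\begin{algorithm}[h]
\caption{$\cQ_{\mathsf{SIGN}}$, an online algorithm for a sign program}\label{alg:sign}
\KwIn{Stream $x_1,\dots,x_n$, where $n=\lceil T/q\rceil$ and $q=\eps/8$}
\KwOut{$y\in\{\pm1\}$}
Draw $c\in\{0,1,2,\dots\}$ with probability $2^{-c-1}$, and draw $\omega\sim\nu_{\min(c,T)}$\;
Draw $b\in\{\pm1\}$ with mean $1/2$ if $c=0$, and with mean $0$ otherwise\;
\For{$t\in[n]$}{
  Declare $x_t$ \emph{active} with probability $q$\;
  \If{$x_t$ is active}{
    $c\gets c+1$\;
    \lIf{$c\le T$}{run step $c$ on $(\omega,x_t)$ to get $(\omega',\sigma)$, and set $(\omega,b)\gets(\omega',\sigma b)$}
  }
}
\Return{a random sign with mean $b/2$ if $c\ge T$, and with mean $0$ otherwise}
\end{algorithm}

\begin{lemma}\label{lem:sign}
For $\eps\in(0,1]$, the algorithm $\cQ_{\mathsf{SIGN}}$, whose state is $(c,\omega,b)$,
\begin{enumerate}[label=\Roman*.,nosep]
\item is $\eps$-guarded;
\item satisfies $\E[y]=\kappa\cdot\val(\bD)$ on i.i.d.\ records, where $\kappa=\frac18\PP[\mathbf{Bin}(n,q)\ge T]\ge\frac1{16}$.
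\end{enumerate}
\end{lemma}
\begin{proof}
\underline{Privacy (I)}: Put $\nu_c=\nu_T$ for $c>T$. Fix a stream, a time $t$, and an index $j\le t$. Condition on the initial counter and on the set of active records. Then $c$ is fixed and $\omega\sim\nu_c$. The initial bit is independent of $\omega$ and of all the signs, and it takes each value with probability between $1/4$ and $3/4$. So the conditional density of $(\omega,b)$, relative to the product of $\nu_c$ and a uniform sign, lies in $[1/2,3/2]$.

Let $w$ be the law of the initial counter plus the number of active records in $[t]\setminus\{j\}$. The geometric distribution satisfies $w(c-1)\le2w(c)$ for all integers $c$, and convolution preserves this inequality. Write the density of $S_t$ at $(c,\omega,b)$ as $(1-q)h_0+qh_1$, according to whether record $j$ is inactive or active. Then $h_0$ does not depend on $x_j$, and
\[h_0\ge\tfrac12w(c),\qquad 0\le h_1\le\tfrac32w(c-1)\le3w(c).\]
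Changing $x_j$ therefore multiplies the density by at most $1+6q/(1-q)\le e^\eps$. This proves (a).

Starting from any state, each output has probability at least $1/4$. A later record changes that probability by at most $q/2$, and hence by a factor of at most $1+2q$. This proves (b).

\underline{Accuracy (II)}: If the initial counter is positive, then $b$ is uniform and independent of everything else, so this case contributes $0$. The counter starts at $0$ with probability $1/2$, and then the initial bit has mean $1/2$. If at least $T$ records are active, the program runs to completion on independent samples, and the last line contributes another factor $1/2$. Otherwise the output has mean $0$. Finally, the median of $\mathbf{Bin}(n,q)$ is at least $\lfloor nq\rfloor\ge T$.
\end{proof}

To evaluate an operator product, we take the register to be Gaussian. After applying a contraction, we add exactly the noise needed to restore its law.

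\begin{theorem}\label{thm:product}
Let $\eps,\alpha\in(0,1]$, and let $p$ be an operator product of length $T$ over any universe. There is an $\eps$-pan-private algorithm that estimates $p(\bD)$ to within $\alpha$, with probability $2/3$, from
$O\big(T\log(2/\alpha)/(\alpha^2\eps)\big)$ samples.
\end{theorem}
\begin{proof}
Let every $\nu_c$ be $\bN(0,I_N)$. On record $x$, step $c$ draws a fresh $\xi\sim\bN(0,I_N)$ and sets
\[\omega_c=M_c(x)\,\omega_{c-1}+\big(I-M_c(x)M_c(x)^\top\big)^{1/2}\xi.\]
Let $R=\sqrt{2\ln(2/\alpha)}$. The first step emits $\sign\ip v{\omega_0}$. The last step emits a random sign whose mean is $\ip u{\omega_T}/R$ clipped to $[-1,1]$. Other steps emit $1$. If $T=1$, the two signs are multiplied.

\underline{Privacy}: Each step preserves $\bN(0,I_N)$ for every $x$, so this is a sign program. By Lemma~\ref{lem:sign} and Fact~\ref{fact:guard}, any number of consecutive runs of $\cQ_{\mathsf{SIGN}}$ is $\eps$-pan-private.

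\underline{Accuracy}: We have $\E[\omega_T\mid\omega_0]=M_T(\bD)\cdots M_1(\bD)\omega_0$ and $\E[\omega_0\sign\ip v{\omega_0}]=\sqrt{2/\pi}\,v$. Hence
\[\E\big[\ip u{\omega_T}\sign\ip v{\omega_0}\big]=\sqrt{2/\pi}\;p(\bD).\]
The variable $Z=\ip u{\omega_T}$ is standard normal, so clipping it to $[-R,R]$ changes this expectation by at most $\E(|Z|-R)_+\le\sqrt{2/\pi}\,e^{-R^2/2}$. Thus $R\sqrt{\pi/2}\cdot y/\kappa$ has mean within $\alpha/2$ of $p(\bD)$ and magnitude $O(R)$. By Chebyshev's inequality, it suffices to average $O(R^2/\alpha^2)$ runs, each of length $O(T/\eps)$.
\end{proof}

\subsection{From Pan-private Algorithms to Operator Products}
For the converse, we measure functions of the state in $L^2$ of its law on a dummy stream. Pure privacy then bounds the norm of each update.

\begin{lemma}\label{lem:converse}
Let $\cX$ be finite and $\eps>0$. For every $\eps$-pan-private tester with $n$ samples, there is an operator product $p$ of length $n$ such that the tester accepts $\bD$ with probability $e^{\eps n/2}p(\bD)$.
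\end{lemma}
\begin{proof}
Fix $x_0\in\cX$, and let $\nu_t$ be the law of $S_t$ on the stream $(x_0,\dots,x_0)$. Define
\[(A_{t,x}f)(s)=\E[f(S_t)\mid S_{t-1}=s,\ x_t=x].\]
If only record $t$ is changed to $x$, the law of $S_t$ is at most $e^\eps\nu_t$. Jensen's inequality then gives
\[\int(A_{t,x}f)^2\,d\nu_{t-1}\le\int A_{t,x}(f^2)\,d\nu_{t-1}\le e^\eps\int f^2\,d\nu_t.\]
So $e^{-\eps/2}A_{t,x}$ is a contraction from $L^2(\nu_t)$ to $L^2(\nu_{t-1})$.

Let $a(s)$ be the probability of accepting from final state $s$. The tester accepts $\vec x$ with probability $\ip{1}{A_{1,x_1}\cdots A_{n,x_n}a}$, and both $1$ and $a$ have norm at most $1$. Because $\cX$ is finite, the functions $A_{t+1,x_{t+1}}\cdots A_{n,x_n}a$ span a finite-dimensional space $V_t$, and $A_{t,x}$ maps $V_t$ into $V_{t-1}$. Restrict to these spaces, project $1$ onto $V_0$, and pad with zeros to a common dimension. Averaging over independent records gives the claim.
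\end{proof}

\begin{theorem}\label{thm:main}
Consider a testing problem over a finite universe.
\begin{enumerate}[label=\Roman*.,nosep]
\item If it has a $T$-query quantum tester, then for each $\eps\in(0,1]$ it has an $\eps$-pan-private tester with $O(T^2/\eps)$ samples.
\item If it has an $\eps$-pan-private tester with $n$ samples, then it has a quantum tester with $O(n^3e^{2\eps n})$ queries.
\end{enumerate}
The hidden constants are absolute. In particular, for any fixed $\eps>0$, a family of such problems has bounded $\eps$-pan-private sample complexity if and only if it has bounded query complexity.
\end{theorem}
\begin{proof}
For I, apply Lemma~\ref{lem:quantum}(I) and Theorem~\ref{thm:product}, each with $\alpha=1/15$. For II, apply Lemma~\ref{lem:converse} and then Lemma~\ref{lem:quantum}(II) with $\alpha=e^{-\eps n/2}/7$. In both cases we learn the acceptance probability with error below $1/6$ and compare it with $1/2$.
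\end{proof}

The square in Part I is necessary. Deciding whether a $\pm1$ coin has mean $1/T$ or $-1/T$ takes $O(T)$ queries by phase estimation, but it takes $\Omega(T^2)$ samples even without privacy. Section~\ref{sec:look} shows that Part II must lose a factor $e^{\Omega(\eps n)}$.

\section{Matrix Inversion}\label{sec:inv}
\begin{definition}[Matrix Inversion]
Each record is a symmetric $d\times d$ matrix $x$ with $\|x-I\|\le1/2$. An algorithm solves \emph{$\alpha$-matrix inversion} if, for every $\bD$, it estimates the $(1,2)$ entry of $(\E_{x\sim\bD}[x])^{-1}$ to within $\alpha$ with probability $2/3$.
\end{definition}

Equivalently, each user holds the quadratic loss $\frac12w^\top xw-w_2$, and we want the first coordinate of the population minimizer. We write $H(x)=2(I-x)$, which is a contraction, so that
\begin{equation}\label{eq:neumann}
(\E[x])^{-1}=\sum_{t\ge0}2^{-t}H(\bD)^t.
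\end{equation}
For comparison, the natural shuffle protocol sums this series by noisy matrix--vector products. Private vector summation has error about $\sqrt d/\eps$, up to logarithms~\cite{CJMP22}, so that approach uses about $\sqrt d/\eps$ users. We show that pan-privacy avoids this cost, while robust shuffle protocols must pay nearly all of it.

\subsection{Upper Bound for Pure Pan-privacy}
\begin{theorem}\label{thm:inv-upper}
For $\eps,\alpha\in(0,1]$ and every $d$, there is an $\eps$-pan-private algorithm for $\alpha$-matrix inversion with $O(\log^2(2/\alpha)/(\alpha^2\eps))$ samples.
\end{theorem}
\begin{proof}
Truncating~\eqref{eq:neumann} at $T=\lceil\log_2(2/\alpha)\rceil$ costs at most $\alpha/2$. Work in $\bigoplus_{t=0}^T\R^d$. Let $M_c(x)$ act as $H(x)$ on the summands $t\ge c$ and as the identity on the rest. Take $u=\bigoplus_t2^{-(t+1)/2}e_1$ and $v=\bigoplus_t2^{-(t+1)/2}e_2$. This operator product equals half the $(1,2)$ entry of the truncated series. Estimate it to within $\alpha/4$ by Theorem~\ref{thm:product}.
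\end{proof}

\subsection{Lower Bound for Interactive Robust Shuffle Privacy}
\begin{theorem}\label{thm:inv-lower}
For every integer $m\ge3$ there are $c_m,d_m>0$ with the following property. Let $\gamma\in(0,1/2)$, $\alpha<\min\{20^{-m},(1/2-\gamma)^2/45\}$, $d\ge d_m$, $\eps\in(0,1]$, and $\delta\le\eps^3/d^2$. Every $(\eps,\delta,\gamma)$-robustly shuffle private protocol for $\alpha$-matrix inversion, with any number of rounds and messages, has
\[n\ge c_m\,d^{1/2-1/m}/\eps.\]
\end{theorem}

We hide a sign in a product of $m$ orthogonal matrices. Some users see noisy copies of the odd factors, and the rest see noisy copies of the even factors. Privacy limits the information the two groups can exchange, while finding the sign requires a great deal of it.

Let $k=\lfloor d/(m+1)\rfloor$ and $L=\lfloor10^{-4}k^{1-2/m}\rfloor$. We choose $d_m$ so that both are large. For $\theta\in\{\pm1\}$, define a law $\mu_\theta$ on tuples $B=(B_1,\dots,B_m)$ as follows. Draw $B_1,\dots,B_{m-1}\in O(k)$ and $R\in O(k-1)$ independently from Haar measure, and choose $B_m$ so that
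\[B_m\cdots B_1=\diag(\theta,R).\]
Any $m-1$ of the matrices are independent and Haar distributed. Let $\mu=(\mu_1+\mu_{-1})/2$.

We need two lemmas, proved in Appendices~\ref{app:rect} and~\ref{app:post}. The first says that large rectangles say little about $\theta$.

\begin{lemma}\label{lem:rect}
Let $f$ be a $[0,1]$-valued function of the odd-indexed matrices, and let $g$ be such a function of the even-indexed matrices. Put $s=\E[f]\,\E[g]$. Then
\[\big|\E_{\mu_1}[fg]-\E_{\mu_{-1}}[fg]\big|\le10^{-3}\,\E_\mu[fg]+5e^{-L}\sqrt s.\]
\end{lemma}

\begin{lemma}\label{lem:post}
Let $\xi\sim\bN(0,I_D)$ with $D\le d^2$. Let $\tau$ be a countably valued $(\eps,\delta)$-private function of the single record $\xi$, where $\eps\le1$ and $\delta\le\eps^3/d^2$. Then $\E\|\E[\xi\mid\tau]\|^2=O(\eps^2)$.
\end{lemma}

We also use the log-Sobolev inequality for special orthogonal groups, which passes to products~\cite[Chapter 5]{Mec19}.

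\begin{fact}\label{fact:lsi}
There is an absolute constant $C_0$ such that, for $k\ge4$, every smooth positive function $h$ on $SO(k)^{m-1}\times SO(k-1)$ satisfies
$\E\big[h\ln(h/\E h)\big]\le\frac{C_0}k\,\E\big[\|\nabla h\|^2/h\big]$ under Haar measure and the Frobenius metric.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:inv-lower}]
\underline{Hard Distributions}: Given $B$, a record is generated as follows. Choose a type, odd or even, uniformly. For each $j\in[m]$ of that parity, let $Y_j=B_j+G_j/\sqrt k$, where $G_j$ has independent standard normal entries. Put $\bar Y_j=Y_j/4$ if $\|Y_j\|\le4$. Put $\bar Y_j=0$ otherwise, and also for all $j$ of the other parity.

Let $H$ be the symmetric matrix with $k\times k$ blocks indexed by $0,\dots,m$ that has $\bar Y_j$ in position $(j,j-1)$, its transpose in position $(j-1,j)$, and zeros elsewhere. Pad it with zeros to size $d$. The nonzero blocks join disjoint pairs of indices, so $\|H\|\le1$. The record is $x=I-H/2$.

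Orthogonal invariance gives $\E[\bar Y_j\mid\text{type matches }j]=\lambda B_j$ for a scalar $\lambda$ depending only on $k$. Since $\PP[\|G_j\|\le3\sqrt k]\to1$, we have $\lambda\to1/4$, and we may assume $\lambda\ge1/5$. Expand~\eqref{eq:neumann} as a sum over walks on the path $0,\dots,m$. Backward steps cancel because $B_j^\top B_j=I$. So every walk from $0$ to $m$ of length $t$ contributes $(\lambda/4)^tB_m\cdots B_1$ to block $(m,0)$. The top left entry of that block thus has sign $\theta$ and magnitude at least $20^{-m}$. Relabel coordinates to make it the $(1,2)$ entry. The protocol then finds $\theta$ with probability $2/3$.

\underline{Two Parties}: First, $n\ge1/(15\alpha)$. To see this, compare the point mass at $I$ with the distribution that moves mass $5\alpha$ to $I-\frac12(e_1e_2^\top+e_2e_1^\top)$. Their answers differ by more than $2\alpha$, and their $n$-fold products are within total variation $5\alpha n$.

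By Chebyshev's inequality, the probability that some type has fewer than $\gamma n$ users is at most $1/(4n(1/2-\gamma)^2)\le1/12$. We can therefore fix the public coins and the types so that each type has at least $\gamma n$ users and the protocol succeeds with probability at least $7/12$ for $B\sim\mu$.

Let $\tau$ list, for each round, the multiset sent by the odd users and the multiset sent by the even users. Either group can compute $\tau$ from its own view, so $\tau$ is $(\eps,\delta)$-private with respect to every record. Since $\tau$ is the transcript of a two-party protocol, its probability factors as $P(\tau\mid B)=f_\tau g_\tau$, where $f_\tau\ge0$ depends only on the odd matrices and $g_\tau\ge0$ only on the even ones. Write $P_\theta(\tau)$ and $P(\tau)$ for its averages under $\mu_\theta$ and $\mu$. The success probability implies
\begin{equation}\label{eq:adv}
\sum_\tau|P_1(\tau)-P_{-1}(\tau)|\ge1/3.
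\end{equation}
Let $\mathcal I$ be the mutual information between $B\sim\mu$ and $\tau$, in nats.

\underline{Upper Bound on $\mathcal I$}: Let $\xi_i\in\R^{mk^2}$ consist of the matrices $G_j$ of user $i$, with zeros in the blocks of the other parity. As a function of $B\in\R^{mk^2}$, $P(\tau\mid B)$ is a Gaussian smoothing, so it is smooth, and it is positive unless it vanishes identically. Differentiating the Gaussian density gives
\[\nabla_B\ln P(\tau\mid B)=\sqrt k\sum_{i=1}^n\E[\xi_i\mid\tau,B].\]
For fixed $B$, the transcript is a private function of each $\xi_i$. Lemma~\ref{lem:post} and the triangle inequality give $\E_\tau\|\nabla_B\ln P(\tau\mid B)\|^2=O(k\eps^2n^2)$.

The parameter $(\theta,B_1,\dots,B_{m-1},R)$ ranges over $2^{m+1}$ connected components, each isometric to the space in Fact~\ref{fact:lsi}. On each component, the map from the parameter to $B$ is $\sqrt{m+1}$-Lipschitz. Apply Fact~\ref{fact:lsi} to $h=P(\tau\mid B)$ and sum over $\tau$. This bounds the mutual information conditioned on the component by $O(m\eps^2n^2)$. Hence
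\begin{equation}\label{eq:info}
\mathcal I\le(m+1)\ln2+O(m\eps^2n^2).
\end{equation}

\underline{Lower Bound on $\mathcal I$}: Fix $\tau$. For integers $i,j$, let $E_i=\{e^{i-1}<f_\tau\le e^i\}$ and $E'_j=\{e^{j-1}<g_\tau\le e^j\}$. Call the cell $E_i\times E'_j$ \emph{light} if $e^{i+j}\le e^{L/2}P(\tau)$.

Apply Lemma~\ref{lem:rect} to $e^{-i}f_\tau1_{E_i}$ and $e^{-j}g_\tau1_{E'_j}$. It shows that a cell contributes at most
\[10^{-3}\,\E_\mu[f_\tau g_\tau1_{E_i\times E'_j}]+5e^{-L}e^{i+j}\sqrt{\PP[E_i]\,\PP[E'_j]}\]
to $|P_1(\tau)-P_{-1}(\tau)|$. For each value of $i+j$, the square roots sum to at most $1$ by Cauchy--Schwarz. Summing a geometric series, the light cells contribute at most $(10^{-3}+10e^{-L/2})P(\tau)$.

On every other cell, $\iota=\ln(P(\tau\mid B)/P(\tau))$ exceeds $L/2-2$. Under the joint law of $B$ and $\tau$, we have $\E[\iota]=\mathcal I$ and $\E[e^{-\iota}]\le1$, so $\E[\iota_+]\le\mathcal I+1$. Summed over $\tau$, these cells contribute at most $2\PP[\iota>L/2-2]$. By Markov's inequality and~\eqref{eq:adv},
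\[\frac13\le10^{-3}+10e^{-L/2}+\frac{4(\mathcal I+1)}{L-4}.\]
So $\mathcal I=\Omega(L)$. For large $d$, comparison with~\eqref{eq:info} gives $\eps n=\Omega(\sqrt{L/m})$, which is the claim.
\end{proof}

\section{Hidden Lookup}\label{sec:look}
Our last problem rewards an algorithm for learning a long table entry, using it once, and erasing it. Let $K$ be even and $J=K^2$. The hidden parameter is a pair $z=(F,f)$ of tables $F:[J]\to[K]$ and $f:[J]\to\{\pm1\}$, with $2J$ entries in all. A function $[K]\to\{\pm1\}$ is \emph{balanced} if it sums to zero.

\begin{definition}[Hidden Lookup]
For $\theta\in\{-1,0,1\}$, a record from $\bD_{z,\theta}$ is one of the following, with probability $1/2$ each.
\begin{itemize}[nosep]
\item A \emph{copy} is $z$ with each entry erased independently with probability $1/2$.
\item A \emph{link} is a uniform permutation $\pi$ of $[J]$ together with balanced functions $g_1,\dots,g_J$. Given $\pi$ these are independent, and $g_r$ has density $1+\frac\theta2\,g_r(F(r))f(\pi(r))$ relative to the uniform law on balanced functions.
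\end{itemize}
The \emph{hidden lookup} problem is to distinguish $\theta=1$ from $\theta=-1$ when $z$ is unknown.
\end{definition}

\subsection{Upper Bounds for Pan-privacy}
\begin{theorem}\label{thm:look-upper}
Let $\eps\in(0,1]$ and $\delta\in(0,1/2)$. Hidden lookup has an $(\eps,\delta)$-pan-private tester with $O(\log(1/\delta)/\eps^2)$ samples and an $\eps$-pan-private tester with $O(\log(K)/\eps)$ samples.
\end{theorem}
\begin{proof}
A run has two phases. The first draws $r\in[J]$ uniformly and keeps $K$ counters. Each copy in which $F(r)$ is unerased increments the counter named by that entry. Independent noise is added to all counters at the start of the phase and again at its end. The phase outputs $r$ and the index $\hat a$ of the largest counter, and it erases the counters.

For approximate privacy we use the binomial noise of~\cite[Section 5]{BCJM21}. One draw of it makes a histogram $(\eps,\delta)$-private and always has magnitude $O(\log(1/\delta)/\eps^2)$. For pure privacy we use Laplace noise of scale $2/\eps$.

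The second phase runs $\cQ_{\mathsf{SIGN}}$ on a program of length $2$, using $(r,\hat a)$ as its draw from $\nu_0$. If the initial counter is positive, this pair is erased.
\begin{itemize}[nosep]
\item Step 1, on a link, sets $\omega_1=\pi(r)$ and emits $g_r(\hat a)$. On a copy, it sets $\omega_1=r$ and emits a uniform sign.
\item Step 2 keeps $\omega_2=\omega_1$. It emits the entry $f(\omega_1)$ if its record is a copy in which that entry is unerased, and a uniform sign otherwise.
\end{itemize}

\underline{Privacy}: The first noise draw gives the first phase property (a), and the second gives it property (b). For a record in that phase, everything later is a post-processing of $(r,\hat a)$. For a record in the second phase, fix the records of the first and let $\nu_0$ be the resulting law of $(r,\hat a)$. The index $r$ is uniform on every stream, so $\omega_1$ and $\omega_2$ are uniform as well. We therefore have a sign program, and Lemma~\ref{lem:sign} applies. So each run is guarded, and Fact~\ref{fact:guard} lets us repeat it.

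\underline{Accuracy}: Each sample increments counter $F(r)$ with probability $1/4$ and never increments another. With the stated numbers of samples, $\hat a=F(r)$ with probability at least $0.9$. In that case $\E[g_r(\hat a)f(\pi(r))]=\theta/2$. Both steps receive useful records with probability $1/8$, so $\theta\cdot\val\ge\frac18(0.45-0.1)$. A majority vote over constantly many runs finds $\theta$.
\end{proof}

\subsection{Lower Bound for Pure Pan-privacy}
By Section~\ref{sec:equiv}, it suffices to bound operator products. We use a hybrid argument, as in~\cite{BBBV97,CU21}. We first show that partial products depend smoothly on $z$, and then that smooth vectors cannot detect the bias of a link.

Let $z^{-i}$ be $z$ with entry $i$ removed. Extend $\bD_{z,\theta}$ to such parameters by erasing that entry in every copy and making the corresponding $g_r$ uniform in every link.

\begin{claim}\label{claim:smooth}
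Let $\psi_t(z)=M_t(\bD_{z,\theta_t})\cdots M_1(\bD_{z,\theta_1})v$, where each $M_j(x)$ is a contraction, $\|v\|\le1$, and $\theta_j\in\{-1,0,1\}$. For every complete $z$, $\sum_i\|\psi_t(z)-\psi_t(z^{-i})\|^2\le t^2$.
\end{claim}
\begin{proof}
Fix $\theta$, and let $1+\Lambda_i$ be the density of $\bD_{z^{-i},\theta}$ relative to $\bD_{z,\theta}$. On copies, the $\Lambda_i$ are independent uniform signs. On links with a given $\pi$, the entries $F(r)$ and $f(\pi(r))$ share one variable. These variables are independent across $r$, with mean $0$ and variance at most $1/3$. Hence $\E(\sum_ia_i\Lambda_i)^2\le\sum_ia_i^2$ for all real $a_i$.

By duality, $\sum_i\|\E[\Lambda_iY]\|^2\le\E\|Y\|^2$ for every random vector $Y$. Take $\theta=\theta_t$ and $Y=M_t(x)\psi_{t-1}(z)$, so that $\|Y\|\le1$. Then
\[\psi_t(z)-\psi_t(z^{-i})=M_t(\bD_{z^{-i},\theta_t})\big(\psi_{t-1}(z)-\psi_{t-1}(z^{-i})\big)-\E[\Lambda_iY].\]
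By the triangle inequality, the square root of the sum in the claim grows by at most $1$ per step.
\end{proof}

From now on $z$ is uniform. Let $\psi=\sum_S\psi_S$ be the Efron--Stein decomposition of a vector-valued function over sets $S$ of entries~\cite[Chapter 8]{OD14}. Its \emph{total influence} is
\[\sum_S|S|\,\E\|\psi_S\|^2=\sum_i\E\|\psi-\E_i\psi\|^2,\]
where $\E_i$ averages over entry $i$. Among functions that ignore entry $i$, the closest to $\psi$ is $\E_i\psi$. So Claim~\ref{claim:smooth} bounds the total influence of $\psi_t$ by $t^2$.

\begin{claim}\label{claim:link}
Suppose $\psi$ and $\psi'$ take values in the unit ball and have total influence at most $n^2$. For contraction-valued $M$ and $\theta=\pm1$,
\[\big|\E_z\ip{\psi'(z)}{(M(\bD_{z,\theta})-M(\bD_{z,0}))\psi(z)}\big|\le4n/\sqrt K.\]
\end{claim}
\begin{proof}
Let $x=(\pi,g_1,\dots,g_J)$ be a uniform link, independent of $z$, and put
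\[\rho_x(z)=\prod_r\big(1+\tfrac\theta2g_r(F(r))f(\pi(r))\big).\]
The quantity to bound is $\frac12|\E[(\rho_x-1)\ip{\psi'}{M(x)\psi}]|$.

Given $x$, the pairs $(F(r),f(\pi(r)))$ partition the entries of $z$. Let $W_r$ be the space of functions $\phi(F(r))+c\,f(\pi(r))$ with $c\in\R$ and $\phi$ orthogonal to $g_r$. It contains the constants because $g_r$ is balanced. For $a,a'\in W_r$, averaging over $f(\pi(r))$ gives
\[\E_z[aa'\,g_r(F(r))f(\pi(r))]=\E[g_r\cdot(c\phi'+c'\phi)]=0.\]
Hence $\E_z[\rho_xaa']=\E_z[aa']$ for all $a,a'\in\bigotimes_rW_r$. Let $\Pi_x$ be the orthogonal projection onto this tensor product, applied to each coordinate of a vector-valued function. In the identity
\[\ip{\psi'}{M\psi}=\ip{\Pi_x\psi'}{M\Pi_x\psi}+\ip{\psi'}{M(\psi-\Pi_x\psi)}+\ip{\psi'-\Pi_x\psi'}{M\Pi_x\psi},\]
the first term therefore contributes nothing.

Negating any $g_r$ leaves $\Pi_x$ unchanged, while averaging $\rho_x$ over all such negations gives $1$. So the expected squared norms of the vectors in the other two terms, before applying $M$, are the same with and without the weight $\rho_x$. By Cauchy--Schwarz, the quantity in the claim is at most $\Delta+\Delta'$, where $\Delta^2=\E\|\psi-\Pi_x\psi\|^2$ and $\Delta'$ is defined likewise for $\psi'$.

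The projection $\Pi_x$ preserves each Efron--Stein subspace, so we bound $\Delta^2$ one set $S$ at a time. The probability that $S$ contains both entries of some pair is at most $\min(1,|S|^2/J)\le|S|/K$. If it contains no pair, then $\Pi_x$ acts on $\psi_S$ as $\prod_r(I-Q_r)$. Here $r$ ranges over the $F$-entries in $S$, and $Q_r$ projects onto $g_r$ in the variable $F(r)$. The squared norm lost is then at most $\sum_r\E_z\|Q_r\psi_S\|^2$. By symmetry, the average of $Q_r$ over $g_r$ is $1/(K-1)$ times the identity on mean-zero functions. Altogether,
\[\Delta^2\le\sum_S\Big(\frac{|S|}K+\frac{|S|}{K-1}\Big)\E\|\psi_S\|^2\le\frac{3n^2}K.\]
The same bound holds for $\Delta'$, and $2\sqrt3<4$.
\end{proof}

\begin{theorem}\label{thm:look-lower}
For large $K$, every quantum tester for hidden lookup makes $\Omega(K^{1/8})$ queries. For $K^{-1/10}\le\eps\le1$, every $\eps$-pan-private tester uses $\Omega(\log(K)/\eps)$ samples.
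\end{theorem}
\begin{proof}
Let $p$ be an operator product of length $n$. Change $\theta$ from $1$ to $0$ one factor at a time, and then from $0$ to $-1$. Each of these $2n$ steps has the form in Claim~\ref{claim:link}, where $\psi$ is the earlier factors applied to $v$ and $\psi'$ is the transposed later factors applied to $u$. Claim~\ref{claim:smooth} applies to both. Thus
\[\big|\E_z[p(\bD_{z,1})]-\E_z[p(\bD_{z,-1})]\big|\le8n^2/\sqrt K.\]
By Lemma~\ref{lem:quantum}(I), a $T$-query tester makes the left side constant with $n=O(T^2)$. So $T=\Omega(K^{1/8})$.

By Lemma~\ref{lem:converse}, a pan-private tester with $n$ samples makes the left side at least $e^{-\eps n/2}/3$. So either $n>K^{1/8}$, in which case $\eps n>K^{1/40}$, or $e^{\eps n/2}\ge K^{1/4}/24$. In both cases $\eps n=\Omega(\log K)$.
\end{proof}

Since $n=O(\log(K)/\eps)$ samples suffice, hidden lookup needs $e^{\Omega(\eps n)}$ queries. An exponential loss in Theorem~\ref{thm:main}(II) is therefore unavoidable.

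\section{Conclusion and Further Questions}\label{sec:conc}
Pan-privacy and robust shuffle privacy agree on several basic counting problems, but a private state can also carry out linear dynamics in arbitrary dimension. For pure privacy and testing with a bounded number of samples, this ability accounts for the full power of the model. Three questions remain.
\begin{enumerate}
\item \emph{What characterizes approximate pan-privacy?} Hidden lookup shows that coherent statistical queries are not enough. Our tester combines histograms with sign programs, and we do not know whether these two tools always suffice.
\item \emph{Which problems have robust shuffle protocols with a bounded number of users?} The updates of a one-round protocol commute, so operator products with commuting factors are a natural candidate. Any answer must account for the dependence on $\gamma$.
\item \emph{How far does the matrix inversion separation extend?} Our algorithm needs i.i.d.\ data, and our lower bound needs $\delta\le\eps^3/d^2$. We leave open both adversarially ordered streams and $\delta$ close to $1/n$.
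\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{AR19} S. Aaronson and G. Rothblum. Gentle measurement of quantum states and differential privacy. In \emph{STOC}, 2019.
\bibitem{AJM20} K. Amin, M. Joseph, and J. Mao. Pan-private uniformity testing. In \emph{COLT}, 2020.
\bibitem{ALPC19} E. Aras, K.-Y. Lee, A. Pananjady, and T. Courtade. A family of Bayesian Cram\'er--Rao bounds, and inequalities for log-concave priors. In \emph{ISIT}, 2019.
\bibitem{ABP19} S. Arunachalam, J. Bri\"et, and C. Palazuelos. Quantum query algorithms are completely bounded forms. \emph{SIAM J. Comput.}, 2019.
\bibitem{AGL23} S. Arunachalam, U. Girish, and N. Lifshitz. One clean qubit suffices for quantum communication advantage. arXiv:2310.02406, 2023.
\bibitem{AGY20} S. Arunachalam, A. Grilo, and H. Yuen. Quantum statistical query learning. arXiv:2002.08240, 2020.
\bibitem{BC20} V. Balcer and A. Cheu. Separating local and shuffled differential privacy via histograms. In \emph{ITC}, 2020.
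\bibitem{BCJM21} V. Balcer, A. Cheu, M. Joseph, and J. Mao. Connecting robust shuffle privacy and pan-privacy. In \emph{SODA}, 2021. arXiv:2004.09481.
\bibitem{BHNS20} A. Beimel, I. Haitner, K. Nissim, and U. Stemmer. On the round complexity of the shuffle model. In \emph{TCC}, 2020.
\bibitem{BBBV97} C. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.}, 1997.
\bibitem{BEGI25} N. Bitansky, S. Erabelli, R. Garg, and Y. Ishai. Shuffling is universal: Statistical additive randomized encodings for all functions. Cryptology ePrint 2025/1442.
\bibitem{BUV14} M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.
\bibitem{CDK17} B. Cai, C. Daskalakis, and G. Kamath. Priv'IT: Private and sample efficient identity testing. In \emph{ICML}, 2017.
\bibitem{CWZ23} T. Cai, Y. Wang, and L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.
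\bibitem{Cam19} E. Campbell. Random compiler for fast Hamiltonian simulation. \emph{Phys. Rev. Lett.}, 2019.
\bibitem{CJMP22} A. Cheu, M. Joseph, J. Mao, and B. Peng. Shuffle private stochastic convex optimization. In \emph{ICLR}, 2022.
\bibitem{CSUZZ19} A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev. Distributed differential privacy via shuffling. In \emph{EUROCRYPT}, 2019.
\bibitem{CU21} A. Cheu and J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. In \emph{STOC}, 2021.
\bibitem{DJW13} J. Duchi, M. Jordan, and M. Wainwright. Local privacy and statistical minimax rates. In \emph{FOCS}, 2013.
\bibitem{DMNS06} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem{DNPRY10} C. Dwork, M. Naor, T. Pitassi, G. Rothblum, and S. Yekhanin. Pan-private streaming algorithms. In \emph{ICS}, 2010.
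\bibitem{EKLM24} D. Ellis, G. Kindler, N. Lifshitz, and D. Minzer. Product mixing in compact Lie groups. In \emph{STOC}, 2024.
\bibitem{HHL09} A. Harrow, A. Hassidim, and S. Lloyd. Quantum algorithm for linear systems of equations. \emph{Phys. Rev. Lett.}, 2009.
\bibitem{KLNRS11} S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? \emph{SIAM J. Comput.}, 2011.
\bibitem{KR11} B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. In \emph{STOC}, 2011.
\bibitem{KL98} E. Knill and R. Laflamme. Power of one bit of quantum information. \emph{Phys. Rev. Lett.}, 1998.
\bibitem{MMPRTV10} A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. In \emph{FOCS}, 2010.
\bibitem{Mec19} E. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge, 2019.
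\bibitem{NC00} M. Nielsen and I. Chuang. \emph{Quantum Computation and Quantum Information}. Cambridge, 2000.
\bibitem{OD14} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge, 2014.
\bibitem{Raz99} R. Raz. Exponential separation of quantum and classical communication complexity. In \emph{STOC}, 1999.
\bibitem{Z26} H. Zhao, A. Zlokapa, H. Neven, R. Babbush, J. Preskill, J. McClean, and H.-Y. Huang. Exponential quantum advantage in processing massive classical data. arXiv:2604.07639, 2026.
\end{thebibliography}

\appendix
\section{Appendix}
\subsection{Queries and Operator Products}\label{app:quantum}
\begin{proof}[Proof of Lemma~\ref{lem:quantum}]
\underline{Part I}: The acceptance probability is $\ip v{U^*\Pi Uv}$, where $U$ is the circuit and $\Pi$ is a projection. This expression contains $2T$ factors $e^{\pm iH(\bD)}$. Split each into $r=\lceil2T/\alpha\rceil$ equal factors, and replace each $e^{\pm iH(\bD)/r}$ by $\E_{x\sim\bD}[e^{\pm iH(x)/r}]$. Both are contractions within $1/(2r^2)$ of $I\pm iH(\bD)/r$, so the total error is at most $2T/r\le\alpha$. Absorb the fixed matrices into adjacent factors. Identifying $\mathbb C^N$ with $\R^{2N}$ turns the real part of the result into an operator product of length $2Tr$.

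\underline{Part II}: Let $\zeta=\alpha/(2n)$. For each factor $M$, consider the query $H(x)=\left(\begin{smallmatrix}0&M(x)^\top\\M(x)&0\end{smallmatrix}\right)$. On an eigenvector of $H(\bD)$ with eigenvalue $\lambda$, phase estimation with $O(1/\zeta^2)$ controlled queries computes $\hat\lambda\in[-1,1]$ that is within $\zeta/3$ of $\lambda$ except with probability $\zeta/3$~\cite[Section 5.2]{NC00}.

Run this procedure coherently, rotate a fresh qubit to $\hat\lambda|0\rangle+(1-\hat\lambda^2)^{1/2}|1\rangle$, and undo the estimation. The block of this unitary in which all ancillas are zero multiplies the eigenvector by $\E[\hat\lambda]$. It is therefore within $\zeta$ of $H(\bD)$ in norm. After swapping the two halves of the space, the top left block is within $\zeta$ of $M(\bD)$.

Compose these $n$ unitaries, with separate ancillas, into a circuit $V$. Then $\langle u,0|V|v,0\rangle$ is within $n\zeta=\alpha/2$ of $p(\bD)$. We estimate its real part to within $\alpha/2$ by $O(1/\alpha^2)$ Hadamard tests, each using $O(n^3/\alpha^2)$ queries.
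\end{proof}

\subsection{The Rectangle Bound}\label{app:rect}
Let $\cH_\ell$ be the space of traceless symmetric tensors of order $\ell$ over $\R^k$, or equivalently the spherical harmonics of degree $\ell$. Let $D_\ell$ be its dimension. For any $k\times k$ matrix $G$, let $U_\ell(G)$ be the compression of $G^{\otimes\ell}$ to $\cH_\ell$. Choose an orthonormal basis of $\cH_\ell$ whose first vector is fixed by the stabilizer of $e_1$ in $O(k)$. We use three standard facts for $k\ge3$.
\begin{itemize}[nosep]
\item The $U_\ell$ are inequivalent, absolutely irreducible representations of $O(k)$. Hence the entries of the matrices $\sqrt{D_\ell}\,U_\ell$ form an orthonormal family under Haar measure.
\item The sequence $D_\ell$ is nondecreasing, and $\binom k\ell\le D_\ell\le k^\ell$.
\item For Haar $O$ and any finite sum $h$ of spherical harmonics, the reproducing formula gives
\begin{equation}\label{eq:reproduce}
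h(\theta e_1)=\sum_\ell\theta^\ell D_\ell\,\E[h(Oe_1)\,U_\ell(O)_{11}].
\end{equation}
\end{itemize}

\begin{claim}\label{claim:moment}
Let $B_1,\dots,B_a$ be independent Haar matrices, and let $W$ have Frobenius norm $1$. For $\ell\ge1$ and $q\ge2$, the function $\phi=\ip W{U_\ell(B_1)\otimes\cdots\otimes U_\ell(B_a)}$ satisfies $\|\phi\|_q\le(3q\ell/k)^{a\ell/2}$.
\end{claim}
\begin{proof}
A standard Gaussian matrix factors as $G=BS$, where $B$ is Haar and independent of $S=(G^\top G)^{1/2}$. We have $U_\ell(G)=U_\ell(B)U_\ell(S)$, and Schur's lemma gives $\E[U_\ell(S)]=cI$ for a scalar $c$.

For $w=(e_1+ie_2)/\sqrt2$, the tensor $w^{\otimes\ell}$ is a unit vector in the complexification of $\cH_\ell$. So $c=\E(w^*Sw)^\ell\ge(\E\sigma)^\ell$, where $\sigma$ is a uniformly chosen singular value of $G$. Since $\E\sigma^2=k$ and $\E\sigma^4=k(2k+1)\le3k^2$, H\"older's inequality gives $(\E\sigma)^2\ge k/3$. Thus $c\ge(k/3)^{\ell/2}$.

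Let $\tilde\phi$ be $\phi$ with each $B_j$ replaced by $G_j=B_jS_j$. In each $G_j$, this polynomial has a symmetric traceless coefficient tensor of order $\ell$. It therefore lies in the $\ell$th Wiener chaos of each $G_j$, and $\E[\tilde\phi^2]=(\ell!)^a$. Gaussian hypercontractivity states that a polynomial of degree $t$ has $L^q$ norm at most $(q-1)^{t/2}$ times its $L^2$ norm~\cite{OD14}. Hence $\|\tilde\phi\|_q\le(q\ell)^{a\ell/2}$. Finally, $\E[\tilde\phi\mid B_1,\dots,B_a]=c^a\phi$, and conditional expectation does not increase the $L^q$ norm.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rect}]
Write out the matrix product
\[U_\ell(B_m\cdots B_1)_{11}=\sum_{i_1,\dots,i_{m-1}}\ \prod_{j=1}^mU_\ell(B_j)_{i_j,i_{j-1}},\qquad i_0=i_m=1.\]
Each summed index occurs in one odd factor and one even factor. So the sum is an inner product $\ip{\phi^\ell}{\chi^\ell}$ of vectors indexed by $(i_1,\dots,i_{m-1})$, where $\phi^\ell$ collects the $a=\lceil m/2\rceil$ odd factors and $\chi^\ell$ collects the even ones. Over all $\ell$, the coordinates of $D_\ell^{a/2}\phi^\ell$ are orthonormal, and so are those of $D_\ell^{(m-a)/2}\chi^\ell$. Define $t_\ell=D_\ell\ip{\E[f\phi^\ell]}{\E[g\chi^\ell]}$. Bessel's inequality and Cauchy--Schwarz give
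\begin{equation}\label{eq:bessel}
\sum_\ell D_\ell^{m/2-1}|t_\ell|\le\|f\|_2\|g\|_2.
\end{equation}

We claim that $\E_{\mu_\theta}[fg]=\sum_\ell\theta^\ell t_\ell$. Suppose first that $f$ and $g$ are polynomials. For independent Haar matrices, let $h(y)=\E[fg\mid B_m\cdots B_1e_1=y]$. The rotations of $h$ span a finite-dimensional space, so $h$ is a finite sum of harmonics. Also $h(\theta e_1)=\E_{\mu_\theta}[fg]$, so the claim is~\eqref{eq:reproduce}. Both sides are bounded bilinear forms on $L^2\times L^2$, so the identity extends to all $f$ and $g$. Note that $t_0=s$.

\underline{Case 1}: $\ell>L$. Here $D_\ell\ge\binom kL\ge(k/L)^L\ge e^{2L}$. Since $m\ge3$ and $\|f\|_2\|g\|_2\le\sqrt s$, inequality~\eqref{eq:bessel} gives $\sum_{\ell>L}|t_\ell|\le e^{-L}\sqrt s$.

\underline{Case 2}: $1\le\ell\le L$. Take $q=2L/\ell$. H\"older's inequality and Claim~\ref{claim:moment} give $\|\E[f\phi^\ell]\|\le(\E f)^{1-1/q}(6L/k)^{a\ell/2}$, and likewise for $g$. Therefore
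\[|t_\ell|\le\beta^\ell s^{1-\ell/(2L)},\qquad\text{where }\beta=k(6L/k)^{m/2}\le(6\cdot10^{-4})^{3/2}.\]
If $s\ge e^{-2L}$, then $s^{1-\ell/(2L)}\le e^\ell s$. Otherwise $s^{1-\ell/(2L)}\le e^{\ell-L}\sqrt s$. Since $\sum_{\ell\ge1}(e\beta)^\ell\le10^{-4}$, these terms sum to at most $10^{-4}(s+e^{-L}\sqrt s)$.

Together, the cases give $|\E_{\mu_\theta}[fg]-s|\le10^{-4}s+2e^{-L}\sqrt s$ for both values of $\theta$. In particular, $s\le2\E_\mu[fg]+4e^{-L}\sqrt s$. The difference in the lemma is at most $2\cdot10^{-4}s+4e^{-L}\sqrt s$, and substituting this bound on $s$ into the first term completes the proof.
\end{proof}

\subsection{Posterior Means under Approximate Privacy}\label{app:post}
\begin{proof}[Proof of Lemma~\ref{lem:post}]
We may assume $\delta=\eps^3/d^2$. Let $w=\E[\xi\mid\tau]$, $Z=\ip w\xi$, and $V=\E\|w\|^2=\E[Z]$. Let $\E'$ denote expectation when $\xi$ and $\tau$ are drawn independently from their marginals, and let $\rho$ be the density of the true joint law relative to this one. Then $\E'[Z]=0$ and $\E'[Z^2]=V$. Privacy gives $\E'(\rho-e^\eps)_+\le\delta$ and $\E'(e^{-\eps}-\rho)_+\le\delta$. Also,
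\[V=\E'[(\rho-1)Z]\le(e^\eps-1)\sqrt V+\E'[(\rho-e^\eps)_+|Z|]+\E'[(e^{-\eps}-\rho)_+|Z|].\]
Each of the last two terms integrates $|Z|$ against a measure of mass at most $\delta$. The first measure is dominated by the joint law and the second by the product law.

Let $r=\lceil\ln(1/\delta)\rceil$. Under either law, Cauchy--Schwarz and Jensen's inequality give $\|Z\|_r\le(\E\|\xi\|^{2r})^{1/r}\le D+2r$. By H\"older's inequality, each of the two terms is at most $\delta^{1-1/r}(D+2r)\le e\delta(D+2r)$. Since $(e^\eps-1)\sqrt V\le V/2+2\eps^2$, we conclude that
\[V\le4\eps^2+4e\delta(D+2r)=O(\eps^2).\qedhere\]
\end{proof}

\end{document}
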